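# Averaging Suffices for Anytime-Valid Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data usually leave some edges of a causal graph undirected, and finitely many experiments can direct them only up to statistical error. Yan, Xu and Lipton (2024) showed how to pool evidence across edges through the Meek rules while bounding the probability of ever misdirecting an edge, under any adaptive choice of interventions. Their proof rests on the regret theorem for universal portfolios. We replace that theorem by the fact that the largest of $d$ nonnegative numbers is at most $d$ times their average. The shorter proof gives a stronger result. At a node with $d$ relevant edges and $N$ samples, the penalty on the log statistic falls from about $\frac{d-1}{2}\log N$ to $\log d$, which is optimal for general base statistics. We also show that the printed penalty contains a misprint that must be corrected at nodes with fewer than three samples. Finally, we give a short proof of the same authors' regret bound for causal verification and remove its dependence on the time horizon.

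## 1. Introduction

Learning a causal graph requires deciding, for each pair of adjacent variables, which one drives the other. Observational data generally settle only some of these questions, and the rest call for interventions. An adaptive method alternates between a *query step*, which selects a node to intervene on, and an *update step*, which decides which edges can now be directed. When an intervention returns a single noisy sample (Greenewald et al., 2019), the update step is a sequential testing problem.

This problem was addressed by Yan, Xu and Lipton (2024), henceforth YXL. Their main theorem (Theorem 4.7 there) supplies an update step with two properties:

1. **Validity at All Times:** With probability at least $1-\alpha$, no edge is ever directed wrongly, however the interventions are chosen and however long they continue.

2. **Pooled Evidence:** The test of an orientation also uses evidence against the orientations that it implies through the Meek rules.

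The difficulty is to have both at once. A sample taken at a node informs every edge at that node, so the statistics of those edges are dependent and cannot simply be multiplied. YXL keep the largest statistic at each node, divide it by a penalty, and multiply over nodes. To prove validity, they split supermartingales into one-step ratios, run a universal portfolio on these ratios at every node, and invoke the regret theorem of Cover & Ordentlich (1996). We know of no other proof.

Our observation is that portfolios solve a harder problem than the one at hand. They compete with every constantly rebalanced mixture of edges, whereas the statistic contains only the best single edge. A fixed average competes with the best single edge. Moreover, each intervention changes the average at only one node, so the averages can be multiplied. Both operations on martingales are classical (Shafer, 1996; Vovk & Wang, 2021; Vovk, 2024). What we add is that they suffice for this theorem and determine its best penalty.

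**Our Contributions:** In Section 3, we isolate the one property of the per-edge statistics that the argument uses. In Section 4, we obtain the main theorem of YXL with a smaller penalty and show that this penalty is optimal. The only penalty values in their printed statement that we do not cover are ones for which it is undefined or false. In Section 5, we reprove their other theorem, on causal verification, by a potential argument of Young (2000). The complete proof of the main theorem occupies Appendices B, C.1 and C.2 and uses no result of YXL.

## 2. Problem Setup

Let $G^*$ be an unknown DAG on a finite set $V$. We are given its essential graph $G$, whose skeleton $\overline G$ has $|\overline G|$ edges. An orientation $i\to j$ of an edge is *true* if it belongs to $G^*$.

At time $t\ge1$ we intervene on a node $I_t$ and observe $\mathbf X_t=(X_t^v)_{v\in V}$. Let $\mathcal F_t$ be generated by $\mathbf X_1,\dots,\mathbf X_t$ and the experimenter's internal randomness. The choice $I_t$ is *predictable*, meaning $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the sample $\mathbf X_t$ has the interventional law $Q_{I_t}$. We write $N_t(v)$ for the number of interventions on $v$ up to time $t$.

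YXL work with a linear model that has sub-Gaussian noise and a minimal causal effect $\Delta>0$ (their $b$). We need only the following consequences of that model. For every true $i\to j$ and every $\lambda\in\mathbb R$,

$$
\mathbb E_{Q_j}\,e^{\lambda X^i}\le e^{\lambda^2\sigma_i^2/2},
\qquad
\mathbb E_{Q_i}\,e^{\lambda X^j}\le e^{\lambda\mu_j(i)+\lambda^2\sigma_j^2/2},
\qquad |\mu_j(i)|\ge\Delta .
\tag{1}
$$

Here $\mu_j(i)=\mathbb E_{Q_i}X^j$, and the constants $\sigma_v$ and $\Delta$ are known.

**Definition 2.1** (Anytime validity). A sequence $(\widehat G_t)$ of sets of directed edges is *anytime-valid at level* $\alpha\in(0,1]$ if

$$
\Pr\big(\text{some }\widehat G_t\text{ contains an orientation that is not true}\big)\le\alpha .
$$

Related work is discussed further in Appendix A.

## 3. Anytime-valid testing via local supermartingales

We first state the property required of the per-edge statistics, and then check it for the statistics of YXL.

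### 3.1. Supermartingales attached to one node

**Definition 3.1.** An *NSM* is a nonnegative $(\mathcal F_t)$-supermartingale $(W_t)_{t\ge0}$ with $W_0=1$. It is *$v$-local* if $W_t=W_{t-1}$ whenever $I_t\ne v$. An *e-process* is a nonnegative adapted process bounded above by an NSM.

**Fact 1** (Ville, 1939). If $(E_t)$ is an e-process and $a>0$, then $\Pr(\exists t: E_t\ge a)\le 1/a$.

**Definition 3.2.** A *base family* assigns a nonnegative adapted process $(E_t^e(v))_{t\ge 0}$ to each orientation $e$ and each endpoint $v$ of $e$. The family is *valid* if, for every true $e$, each process $E^e(v)$ is bounded above by a $v$-local NSM $W^e(v)$.

This includes the general base processes in Proposition 4.5 of YXL, whose dominating supermartingales are computed from the samples at $v$ alone. Such a supermartingale stands still when $I_t\neq v$. When $I_t=v$, its next input has law $Q_v$ given $\mathcal F_{t-1}$. It is therefore a $v$-local NSM.

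### 3.2. The per-edge statistics

For $e=(i\to j)$ and $s\in\{+1,-1\}$, put

$$
A_t^s=\prod_{k\le t:\,I_k=j}\exp\!\Big(s\lambda_kX_k^i-\tfrac12\lambda_k^2\sigma_i^2\Big),
\qquad
B_t^s=\prod_{k\le t:\,I_k=i}\exp\!\Big(\gamma_k(\Delta-sX_k^j)-\tfrac12\gamma_k^2\sigma_j^2\Big).
$$

The parameters $\lambda_k\in\mathbb R$ and $\gamma_k\ge0$ are predictable and may depend on $e$. The statistics of YXL are

$$
E_t^e(j)=\tfrac12\,(A_t^{+}+A_t^{-}),
\qquad
E_t^e(i)=\min(B_t^{+},B_t^{-}).
\tag{2}
$$

The first detects a response of the supposed cause to an intervention on its effect. The second detects that the supposed effect fails to respond to its cause.

**Proposition 3.3.** *Under (1), the statistics (2) form a valid base family.*

Appendix B proves Fact 1 and Proposition 3.3.

## 4. Combining edge e-processes by averaging

### 4.1. Implications of an orientation

**Definition 4.1.** An *implication tree* for an orientation $e$ is a finite rooted tree labelled by orientations, with $e$ at the root, that has the following property at every non-leaf vertex:

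> If all labels from the root down to this vertex are true, then at least one child has a true label.

A *path* of the tree is the set of labels met on the way from the root to a leaf.

Algorithm 2 of YXL starts from the root and repeatedly extends a path $P$ in one of two ways:

- If a Meek rule deduces a new orientation from $P$ and $G$, that orientation becomes the only child of the leaf.
- If a Meek rule says that $f$ and $g$ together imply $h$, and $P$ contains the reverse of $h$, then the reverses of $f$ and $g$ become the two children.

Both steps preserve the property above because the Meek rules hold in $G^*$ (Meek, 1995; see Appendix C.1). The algorithm never repeats a label along a path, so it terminates. Its output is thus an implication tree, whether it is run to completion or stopped early.

### 4.2. The combined statistic

Fix an implication tree $T^e$ for each orientation $e$ before collecting data. For a path $P$, let $P(v)$ be the set of its orientations incident to $v$. Write $d_v=|P(v)|$ and $V(P)=\{v:d_v\ge1\}$. Given a positive *penalty* $c(d,N)$, define

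$$
E_t^P=\prod_{v\in V(P)}\frac{\max_{f\in P(v)}E_t^f(v)}{c\big(d_v,N_t(v)\big)},
\qquad
E_t^e=\min_{P\text{ a path of }T^e}E_t^P .
\tag{3}
$$

These are the combined statistics of YXL with the penalty left free. We allow every penalty such that

$$
c(d,0)\ge1
\qquad\text{and}\qquad
c(d,N)\ge d\quad\text{for all }N\ge1 .
\tag{4}
$$

**Proposition 4.2** (Path statistic). *Suppose the base family is valid and (4) holds. If every orientation in $P$ is true, then $(E_t^P)$ is an e-process. It is bounded above by the NSM*

$$
W_t^P=\prod_{v\in V(P)}\ \frac1{d_v}\sum_{f\in P(v)}W_t^f(v).
\tag{5}
$$

**Theorem 4.3** (Main theorem). *Take any valid base family, such as (2), any implication trees, and any penalty satisfying (4). For $\alpha\in(0,1]$, let*

$$
\widehat G_t=\big\{\,j\to i\ :\ E_k^{i\to j}\ge|\overline G|/\alpha\ \text{ for some }k\le t\,\big\}.
$$

*Then, for every predictable sequence of interventions, $(E_t^e)$ is an e-process for each true $e$, and $(\widehat G_t)$ is anytime-valid at level $\alpha$.*

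### 4.3. The original penalty and the optimal one

The penalty printed in YXL is $(2N-2)^{(d-1)/2}$. This appears to be a sign misprint, since the portfolio bound that they quote (their Fact 3) gives $(2N+2)^{(d-1)/2}$. To compare both with (4), note that

$$
4^{(d-1)/2}=2^{d-1}\ge d .
$$

Hence the intended penalty $(2N+2)^{(d-1)/2}$ satisfies (4), and Theorem 4.3 contains the corrected theorem of YXL in full. The printed value may also be kept wherever it is at least $d$. This includes every $N\ge3$.

The remaining printed values must be changed. At $N=0$, their formula takes the logarithm of a negative number. At $N=1$ and $d\ge2$, the penalty is zero. On the chain $1\to2\to3$, the first sample at node 2 then makes $E^{1\to2}$ infinite and rejects a true edge. At $N=2$, the printed penalty is below $d$ exactly when $2\le d\le6$, and the next result applies.

**Proposition 4.4** (Optimality). *Suppose that $c(1,\cdot)=1$ and that $c(d,N)<d$ for some $d\ge2$ and $N\ge1$. For every $\alpha\in(0,1)$, there are a linear Gaussian model, a valid base family and a fixed schedule of interventions for which the procedure misdirects an edge with probability one.*

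The failure at $N=2$ also occurs for the particular statistics (2).

**Proposition 4.5.** *Suppose that $c(1,2)=1$ and $c(2,2)=\sqrt2$, as printed. Then anytime validity fails for the statistics (2) on some linear Gaussian chain, for some choice of $\lambda_k$, $\gamma_k$ and $\alpha$.*

**Remark 4.6** (Additional power). The smallest penalty allowed by (4) is $1$ at an unsampled node and $d$ at a sampled one. On the same data, it rejects each orientation no later than any other allowed penalty. For example, take an $n$-node chain with $N\ge1$ samples per node. Replacing $(2N+2)^{(d-1)/2}$ by $d$ raises $\log E^{1\to2}$ by exactly $\frac{n-2}{2}\log\frac{N+1}{2}$.

The proofs for this section are in Appendix C.

## 5. Bounding the cost of causal verification

In verification, the model is known and the aim is to reject every false orientation with few interventions. YXL formulate this as a bandit problem whose arms are nodes and whose constraints come from the paths of implication trees.

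**Problem Setup:** There are $n$ arms and $m$ constraints. A pull of arm $x$ returns a fresh random gain vector in $[0,M]^m$ with known mean $\bar r_x$. A policy *finishes* once its total gain is at least $b>0$ in every coordinate. Let $\mathrm{OPT}$ be the infimum of the expected finishing time over all adaptive policies, and assume that it is finite.

**Algorithm:** Algorithm 3 of YXL first pulls every arm once. Let $S_t$ be the total gain from the next $t$ rounds, and set

$$
w_t(i)=(1-\epsilon)^{S_t(i)/M}.
$$

In the $t$-th of these rounds, the algorithm pulls an arm maximizing $w_{t-1}\cdot\bar r_x$. It stops when it finishes or reaches a horizon $T$. Let $\mathrm{REW}$ be its expected total number of pulls.

**Theorem 5.1.** *Let $\epsilon\in(0,1)$ and $\eta=\ln\frac1{1-\epsilon}$. For every horizon, including $T=\infty$,*

$$
\mathrm{REW}\le n+\frac{M\ln m+\eta(b+M)}{\epsilon b}\,\mathrm{OPT}.
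\tag{6}
$$

*In particular, if the choice $\epsilon=\sqrt{M\ln m/(b+M)}$ of YXL lies in $(0,1)$, then*

$$
\mathrm{REW}-\mathrm{OPT}\le\left(\frac Mb+(2+\eta)\frac{\sqrt{(b+M)M\ln m}}{b}\right)\mathrm{OPT}+n .
\tag{7}
$$

The weights are positive only if $\epsilon<1$. In the usual range $\epsilon\le\frac12$ we have $\eta\le\ln2$, and for larger $\epsilon$ the quantity $\eta$ is an additional logarithmic factor. When $m=1$, the choice of arm does not depend on $\epsilon$, and (7) follows by letting $\epsilon\downarrow0$ in (6).

Theorem 6.1 of YXL bounds the same regret by

$$
\tilde O\!\left(\frac Mb+\sqrt{\frac{(b+M)M}{b}}\right)\mathrm{OPT}+\tilde O\!\left(\frac{M\sqrt T}{b}+nM\right).
$$

They charge the first $n$ pulls as $nM$, so their normalization has $M\ge1$. In that case

$$
\frac{\sqrt{(b+M)M}}{b}\le\frac Mb+\frac12\le\frac Mb+\sqrt{\frac{(b+M)M}{b}} .
$$

Thus (7) gives their bound without the term $M\sqrt T/b$. YXL list the removal of the horizon as a direction for future work. The proof, in Appendix D, needs neither the linear programming duality nor the concentration bound used in theirs.

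## 6. Conclusion

Evidence about edge orientations can be averaged within each node and multiplied across nodes. Together with Ville's inequality, this proves the main theorem of YXL and gives a penalty that does not grow with the sample size. That penalty is optimal over all valid base families. We have not determined the best penalty for a particular tuning of the statistics (2).

## A. Further Related Work

**Finite-Sample Causal Discovery:** The testing framework, the statistics (2), the implication trees, the form of (3) and the verification algorithm are all due to YXL. Elahi et al. (2024) and Xu & Zhang (2026) give fixed-confidence methods for discrete and linear Gaussian models, respectively. They analyze different statistics, designed to decide when a whole graph can be returned.

**Merging Martingales:** Averaging is the standard way to merge arbitrarily dependent e-values (Vovk & Wang, 2021). It is folklore that a uniform mixture loses at most a factor $d$ against the best of $d$ strategies. The closest precedent for our multiplication step is Section 3 of Vovk (2024). It shows that a product of test martingales is a test martingale when only one predictably chosen factor moves at a time, and it credits this fact to Shafer (1996, Proposition 12.5). We repeat that calculation for supermartingales in Appendix C.2.

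**Testing with Several Data Streams:** Cho et al. (2024) average evidence across streams. Bharti et al. (2026) compare the scaled maximum, the average and the product. Sandoval et al. (2026) study global null tests under adaptive choice of arms. In our setting, each stream carries several dependent statistics, which is why (5) uses both an average and a product.

**Multiplicative Weights at a Stopping Time:** YXL base their verification analysis on Badanidiyuru et al. (2018). Appendix D instead combines the potential of Freund & Schapire (1997) with Wald's identity. This combination is the argument behind the Chernoff–Wald bound of Young (2000), who traces it to an analysis by Garg. We claim only its application to this algorithm. Gupta et al. (2025) use a related expected-regret bound at stopping times for covering problems.

## B. Deferred Proofs from Section 3

*Proof of Fact 1.* Let $W$ be an NSM dominating $E$, and let $\tau$ be the first time that $W_t\ge a$. The stopped process is a supermartingale, so $a\Pr(\tau\le t)\le\mathbb E\,W_{\min(\tau,t)}\le1$. Let $t\to\infty$. □

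*Proof of Proposition 3.3.* Let $e=(i\to j)$ be true. By the first bound in (1), each factor of $A^+$ and of $A^-$ has conditional mean at most $1$. Hence $E^e(j)$ is itself a $j$-local NSM.

Next, let $s$ be the sign of $\mu_j(i)$. By the rest of (1), the factor of $B^s$ at time $k$ has conditional mean at most

$$
\exp\big(\gamma_k(\Delta-|\mu_j(i)|)\big)\le1 .
$$

Hence $B^s$ is an $i$-local NSM, and it dominates $E^e(i)$. □

## C. Deferred Proofs from Section 4

### C.1. The Meek rules

YXL take these rules as given, and we include the standard check for completeness. Suppose $i-j$ is undirected in $G$. The rules conclude $i\to j$ from any of the premises below.

| Premise | Consequence if $j\to i$ were true |
|---|---|
| $k\to i$, with $k,j$ nonadjacent | the v-structure $k\to i\leftarrow j$ |
| $i\to k\to j$ | a directed cycle |
| $k\to j\leftarrow l$, with $k,l$ nonadjacent and $i-k$, $i-l$ undirected in $G$ | by acyclicity, the v-structure $k\to i\leftarrow l$ |
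| $k\to l\to j$, with $k,j$ nonadjacent and $i$ adjacent to $k,l$ | by acyclicity, the v-structure $k\to i\leftarrow j$ |

Each consequence is impossible, since $G^*$ is acyclic and both edges of each of its v-structures are directed in $G$.

### C.2. The main theorem

*Proof of Proposition 4.2.* For $v\in V(P)$, let

$$
\overline W_t(v)=\frac1{d_v}\sum_{f\in P(v)}W_t^f(v).
$$

This is a $v$-local NSM, being an average of $v$-local NSMs, and $W_t^P=\prod_{v\in V(P)}\overline W_t(v)$.

*The product is an NSM.* It is nonnegative and starts at $1$. It does not move if $I_t\notin V(P)$. For $u\in V(P)$, only the factor at $u$ can move on the event $\{I_t=u\}\in\mathcal F_{t-1}$. On that event,

$$
\mathbb E[W_t^P\mid\mathcal F_{t-1}]
=\mathbb E[\overline W_t(u)\mid\mathcal F_{t-1}]\prod_{v\in V(P)\setminus\{u\}}\overline W_{t-1}(v)
\le W_{t-1}^P .
$$

*The product dominates $E^P$.* If $N_t(v)\ge1$, then (4) gives

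$$
\max_{f\in P(v)}E_t^f(v)\ \le\ \sum_{f\in P(v)}W_t^f(v)\ =\ d_v\overline W_t(v)\ \le\ c\big(d_v,N_t(v)\big)\,\overline W_t(v).
$$

If $N_t(v)=0$, then every $W_t^f(v)$ equals $1$, so the maximum is at most $1\le c(d_v,0)\overline W_t(v)$. Dividing by the penalties and multiplying over $v$ gives $E_t^P\le W_t^P$. □

*Proof of Theorem 4.3.* Let $e$ be true. Start at the root of $T^e$ and keep moving to a child with a true label. By Definition 4.1, this is possible until a leaf is reached. The resulting path $P$ is nonrandom and contains only true orientations. Hence $E_t^e\le E_t^P\le W_t^P$, and $(E_t^e)$ is an e-process.

A false orientation enters $\widehat G_t$ only when the statistic of its reverse, which is true, reaches the threshold. There are $|\overline G|$ true orientations, so Fact 1 bounds the probability of any error by

$$
\sum_{e\text{ true}}\Pr\big(\exists t:E_t^e\ge|\overline G|/\alpha\big)
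\le|\overline G|\cdot\frac{\alpha}{|\overline G|}=\alpha .
\qquad\square
$$

### C.3. Counterexamples for smaller penalties

These examples play no part in the proof of Theorem 4.3. In both, $G^*$ is a tree directed away from one of its leaves, and $e$ is the true edge at that leaf. There are no v-structures, so $G$ is undirected. Only the first Meek rule applies, and it propagates $e$ to every edge. The fully expanded tree $T^e$ therefore has a single path $P$, consisting of all true orientations.

*Proof of Proposition 4.4.* Choose such a $G^*$ with $k$ vertices of degree $d$ and all other vertices leaves. Then $|\overline G|=k(d-1)+1$. Equip it with a nondegenerate linear Gaussian model.

At each vertex $v$ of degree $d$, partition the sample space into sets $D_{v,f}$, indexed by $f\in P(v)$, each of $Q_v$-probability $1/d$. Let $E_t^f(v)=1$ before the $N$-th intervention on $v$. From that intervention on, let

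$$
E_t^f(v)=d\cdot\mathbf 1\{\text{the $N$-th sample at $v$ lies in }D_{v,f}\}.
$$

Set all other base statistics equal to $1$. Each base statistic is a local NSM, so the family is valid.

Intervene $N$ times on every node. At each vertex of degree $d$, the maximum in (3) then equals $d$. Thus $E^e=(d/c(d,N))^k$ with certainty. For large $k$ this exceeds $|\overline G|/\alpha$, and the true edge $e$ is rejected. □

*Proof of Proposition 4.5.* Take a linear Gaussian chain $1\to2\to\dots\to n$ satisfying (1), with $\sigma_i^2$ the observational variance of $X^i$. For each orientation $i\to j$, choose $\lambda_k=2/\sigma_i$ and $\gamma_k=0$. Intervene twice on every node. Then

$$
Y:=E_{2n}^{1\to2}=L_n\prod_{v=2}^{n-1}Z_v,
\qquad
L_v=E_{2n}^{(v-1)\to v}(v),
\qquad
Z_v=\frac{\max(L_v,1)}{\sqrt2}.
$$

The $L_v$ are independent copies of $L=\frac12(e^{2S-4}+e^{-2S-4})$, where $S\sim\mathcal N(0,2)$. We have $\mathbb EL=1$ and

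$$
\mathbb E\min(L,1)\le\mathbb E\sqrt L\le\sqrt2\,\mathbb E\,e^{S-2}=\sqrt2\,e^{-1}.
$$

Therefore $\mathbb E\max(L,1)\ge2-\sqrt2\,e^{-1}>\sqrt2$, so $\mathbb EZ_v>1$. By dominated convergence, $\mathbb EZ_v^p>1$ for some $p\in(0,1)$ that does not depend on $n$. It follows that $\mathbb EY^p$ grows exponentially in $n$.

If anytime validity held for all $\alpha$, we would have $\Pr(Y\ge(n-1)x)\le1/x$ for all $x\ge1$. This would give

$$
\mathbb EY^p\le(n-1)^p\Big(1+\int_1^\infty u^{-1/p}\,du\Big)=\frac{(n-1)^p}{1-p},
$$

which is a contradiction for large $n$. □

## D. Deferred Proof from Section 5

*Proof of Theorem 5.1.* For a probability vector $y$ on the $m$ constraints, put $g(y)=\max_x y\cdot\bar r_x$.

*Every weighting has a good arm.* Consider any policy with arms $x_t$, gains $r_t$ and a finishing time $\tau^*$ of finite mean. Almost surely, $b\le\sum_{t\le\tau^*}y\cdot r_t$. The terms are nonnegative, and both $x_t$ and the event $\{t\le\tau^*\}$ are determined before $r_t$ is drawn. Hence

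$$
b\le\sum_{t\ge1}\mathbb E\big[\mathbf 1\{t\le\tau^*\}\,y\cdot\bar r_{x_t}\big]\le g(y)\,\mathbb E\tau^* .
$$

Taking the infimum over policies gives

$$
g(y)\ge b/\mathrm{OPT}\qquad\text{for every }y.
\tag{8}
$$

*The algorithm's total weighted gain is bounded.* Let its selection rule run forever after the first $n$ pulls, and now write $r_1,r_2,\dots$ for its gains. Let $\tau\le\infty$ be the first time that every coordinate of $S_t$ is at least $b$. The actual algorithm makes at most $n+\tau$ pulls.

Put $\Phi_t=\sum_iw_t(i)$ and $y_t=w_{t-1}/\Phi_{t-1}$. By convexity, $(1-\epsilon)^z\le1-\epsilon z$ for $z\in[0,1]$, so

$$
\Phi_t\le\Phi_{t-1}\Big(1-\frac\epsilon M\,y_t\cdot r_t\Big)\le\Phi_{t-1}\exp\Big(-\frac\epsilon M\,y_t\cdot r_t\Big).
$$

For every finite $t$ with $1\le t\le\tau$, some coordinate of $S_{t-1}$ is below $b$. The same coordinate of $S_t$ is below $b+M$, so $\Phi_t\ge\exp(-\eta(b+M)/M)$. Since $\Phi_0=m$, we obtain

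$$
\epsilon\sum_{t\le\tau}y_t\cdot r_t\le M\ln m+\eta(b+M).
\tag{9}
$$

This also holds when $\tau=\infty$, because it holds for every partial sum.

*Taking expectations.* By the selection rule and (8), the conditional mean of $y_t\cdot r_t$ given the past is $g(y_t)\ge b/\mathrm{OPT}$. The event $\{t\le\tau\}$ is also determined by the past. Hence (9) gives

$$
\frac{\epsilon b}{\mathrm{OPT}}\,\mathbb E\tau\le M\ln m+\eta(b+M),
$$

which proves (6).

Finally, suppose that $M\ln m=\epsilon^2(b+M)$. The inequality $\ln z\le z-1$ at $z=1/(1-\epsilon)$ gives $\eta\le\epsilon(1+\eta)$. Using it twice yields $\eta/\epsilon\le1+\eta\le1+\epsilon(1+\eta)$. The coefficient of $\mathrm{OPT}$ in (6) is therefore

$$
\frac{b+M}{b}\Big(\epsilon+\frac\eta\epsilon\Big)
\le\frac{b+M}{b}\big(1+(2+\eta)\epsilon\big)
=1+\frac Mb+(2+\eta)\frac{\sqrt{(b+M)M\ln m}}{b}.
$$

This proves (7). □
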